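# Online Classification on an Update Budget: Optimal Expected Regret against Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive-aggressive learner changes its classifier on some rounds and leaves it alone on the others. For kernel classification with $S$ updates in $T$ rounds, the known dimension-free bound on the hinge regret has order $T/\sqrt S$. We determine the optimal trade-off between updates and regret. Throughout, labels are binary, the data are fixed in advance, and regret is measured in expectation. The learner may keep private state and publish classifiers outside the comparison class.

Let $\mathfrak R(n)$ be the unnormalized sequential Rademacher complexity of a $[-1,1]$-valued class with $\mathfrak R(1)\ge 1/2$. For every $n\le T$, regret $O(T\mathfrak R(n)/n)$ is achievable with $O(\mathfrak R(n))$ updates, while a budget of $\mathfrak R(n)/4$ updates forces regret at least of this order. All constants are universal. In particular, the minimax order of regret can be attained with a number of updates proportional to that regret.

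This general result is nonconstructive. For a ball of radius $U\ge1$ in the space of a kernel bounded by one, we give an explicit algorithm with regret $U\sqrt T+2$ and $O(U\sqrt T\log T)$ updates. It extends to multiple kernels and to a support vector budget. We also show that the rate $T/\sqrt S$ cannot be improved, in the worst case, by learners that publish only kernel expansions or that write nothing to memory on passive rounds.

## 1 Introduction

Many online classifiers, including the Perceptron and the Passive Aggressive algorithms (Crammer et al., 2006), are designed to stay unchanged whenever possible. On realizable data the reason is classical: a mistake-bounded learner can be made conservative, so that it changes its classifier no more often than it errs (Littlestone, 1988). This matters whenever each new classifier must be checked or distributed before use.

On noisy data the principle says little, since even the best classifier may err on a constant fraction of the rounds. Lu, Hoi, Sahoo and Zhao (2015) proposed Sparse Passive Aggressive (SPA) learning, which tosses a loss-dependent coin to decide whether an example becomes a support vector. With a single kernel, that coin controls two resources at once: the size of the classifier and the number of times it changes. With at most $S$ expected updates, their regret bound has order $UT/\sqrt S$, where $U$ is the norm of the comparator. It reaches the optimal order $U\sqrt T$ only when $S$ is proportional to $T$.

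The first resource has a large literature; see Zhao et al. (2012) and Li and Liao (2024). The second has been studied as switching-constrained, or lazy, learning. For $N$ experts, the optimal regret with $S$ switches is $\sqrt{T\log N}+T\log N/S$ up to logarithmic factors (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). For Lipschitz convex losses in dimension $d$, Agarwal et al. (2023) obtained $\tilde O(\sqrt T+\sqrt d\,T/S)$, improving on Sherman and Koren (2021). Against adaptive adversaries, the rate for online linear optimization is $T/\sqrt S$ (Chen et al., 2020).

These results do not improve on SPA for kernels. The dimension is infinite, and replacing the class by a finite cover at accuracy $\sigma$ costs $\log N$ of order $U^2/\sigma^2$. Grouping the rounds into $S$ blocks (Merhav et al., 2002) is dimension-free, but again gives $T/\sqrt S$. The hinge loss has neither smoothness nor curvature to exploit.

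This paper proves an agnostic counterpart of Littlestone's principle. Against an oblivious adversary, and for every $[-1,1]$-valued class with $\mathfrak R(1)\ge1/2$, **a learner with the minimax order of expected regret needs no more updates than a constant times that regret.** We obtain the whole trade-off curve up to universal constants. For kernel balls with $1\le U^2\le\min(S,T)$, its worst-case value is $\Theta(U\sqrt T+U^2T/S)$.

The main idea is to write a slowly moving classifier as a mixture of bounded classifiers, in which the components that change often have small weight. The learner publishes one component at a time. This reduces the number of published classifiers, although it does not reduce the cost of training.

Section 2 gives the setting and the algorithm. Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the appendices.

## 2 Online Classification on an Update Budget

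We first define the model. We then describe a conversion that turns a slowly moving learner into one that rarely updates.

### 2.1 Problem Setting and Preliminaries

A sequence $(x_1,y_1),\dots,(x_T,y_T)\in\mathcal X\times\{-1,+1\}$ is fixed in advance, and $T$ is known. Before round $t$ the learner publishes a function $g_t:\mathcal X\to\mathbb R$, which depends on the earlier examples and on its own randomness. It suffers the hinge loss $\ell_t(g_t)$, where $\ell_t(f)=\max\{0,1-y_tf(x_t)\}$.

An *update* is a round $t\ge2$ in which $g_t\ne g_{t-1}$ as functions on $\mathcal X$. The regret against a nonempty, uniformly bounded class $\mathcal F$ is
$$
\mathbb E\sum_{t=1}^T\ell_t(g_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f).
$$

Write $[v]_r=\max\{-r,\min\{v,r\}\}$. On $[-1,1]$ the hinge loss is linear, and in general
$$
1-y_t[f(x_t)]_1\le \ell_t(f).\tag{1}
$$

The setting includes ordinary mistake counting. If the $g_t$ take values in $[-1,1]$, draw one uniform $\xi\in[-1,1]$ at the start and publish $\operatorname{sign}(g_t-\xi)$ instead. This adds no updates and preserves the expected hinge loss, which becomes twice the expected number of mistakes.

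The sequential Rademacher complexity (Rakhlin et al., 2015) is
$$
\mathfrak R(n)=\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\epsilon_i f\big(\mathbf x_i(\epsilon_1,\dots,\epsilon_{i-1})\big).
$$
Here the $\epsilon_i$ are independent uniform signs, and $\mathbf x$ ranges over $\mathcal X$-valued binary trees. The condition $\mathfrak R(1)\ge1/2$ holds as soon as two members of $\mathcal F$ differ by at least $1$ at some point.

For kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(x,x)\le1$, a tuple $f=(f^1,\dots,f^m)$ with $f^i\in\mathcal H_{\kappa_i}$ represents the function $\sum_if^i$. Set
$$
\|f\|=\sum_i\|f^i\|_{\mathcal H_{\kappa_i}},\qquad \mathcal F_U=\{f:\|f\|\le U\}.
$$
This norm dominates the supremum norm of the represented function. The class $\mathcal F_U$ contains the ball of radius $U$ of every convex combination of the kernels. Put $D=U$ if $m=1$, and $D=eU\sqrt{2+\ln m}$ otherwise.

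### 2.2 Multiscale Passive Aggressive Learning

Suppose a private base learner produces $f_1,f_2,\dots$. For each level $j$ we keep an *anchor* $a_j$, an earlier iterate within distance $2^{-j}/3$ of the current one. The current iterate is then approximately a telescoping sum of anchor differences. Sampling one term and rescaling it is the randomized telescoping device of Rhee and Glynn (2015).

The difficulty is that each rescaled term must stay in $[-1,1]$, where the loss is linear, while the average must be able to approach $\pm1$. We achieve both by clipping anchor $j$ at radius $1-2^{-j}$. The clipping leaves exactly enough room for the finer levels. The resulting expansion resembles a signed-digit representation (Avizienis, 1961), and we call its terms *digits*.

**Algorithm 1: Multiscale Passive Aggressive learning (MPA)**

**Input:** a base learner, a norm $\|\cdot\|$ that dominates the supremum norm, a number of levels $J\ge1$, and caps $K_1,\dots,K_J\in\mathbb N\cup\{\infty\}$.

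**Initialization:** set $a_j=f_1$ and $N_0=N_1=\dots=N_J=0$. Draw independent uniform offsets $o_j\in\{0,\dots,2^j-2\}$.

**For** $t=1,\dots,T$:

1. Obtain $f_t$ from the base learner.
2. For each $j$ with $\|f_t-a_j\|>2^{-j}/3$ and $N_j<K_j$, reset $a_j=f_t$ and increase $N_j$ by one.
3. Define $c_0=0$, $\;c_j=[a_j]_{1-2^{-j}}$ and $d_j=[2^j(c_j-c_{j-1})]_1$.
4. Call level $j$ *active* if $N_j+N_{j-1}\equiv o_j \pmod{2^j-1}$. Level $1$ is always active.
5. Publish $g_t=d_j$ for the largest active $j$.
6. Receive $(x_t,y_t)$ and pass it to the base learner.

Each published classifier is computed from at most two earlier iterates.

For kernels we use the following base learner, with a support vector budget $B$ that divides $T$. If $m=1$, let $\Omega(f)=\frac12\|f\|^2$. Otherwise let
$$
\Omega(f)=\frac{e^2q}{2}\Big(\sum_i\|f^i\|_{\mathcal H_{\kappa_i}}^p\Big)^{2/p},\qquad q=2+\ln m,\quad \frac1p+\frac1q=1.
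$$
Divide the rounds into $B$ consecutive blocks of equal length. Throughout block $b$, use
$$
f^{(b)}=\arg\min_f\Big\{\eta\sum_{b'<b}\langle v_{b'},f\rangle+\Omega(f)\Big\},\qquad \eta=\frac{D}{\sqrt B}.\tag{2}
$$
To define $v_b$, select one example $(x,y)$ uniformly from block $b$. Set $v_b=-y\,(\kappa_i(x,\cdot))_{i\le m}$ if $yf^{(b)}(x)<1$, and $v_b=0$ otherwise. Only the selected examples are stored.

## 3 Theoretical Analysis

We begin with a lemma about the conversion. We apply it first to kernels and then to arbitrary classes.

**Lemma 1.** *Fix the base sequence $f_1,\dots,f_T$, and let $N_j$ denote the final counters of Algorithm 1.*

*(i) For all values of the offsets, the number of updates is at most $2J+6\sum_{j=1}^J2^{-j}N_j$.*

*(ii) Let $0\le k\le J$, and suppose $N_j<K_j$ for all $1\le j\le k$. Then, for all $t$ and $x$,*
$$
\big|\mathbb E\,g_t(x)-[f_t(x)]_1\big|\le2^{1-k}.
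$$
*Consequently $\mathbb E\,\ell_t(g_t)\le\ell_t(f_t)+2^{1-k}$.*

**Remark.** Suppose the base learner travels a total distance $P=\sum_t\|f_{t+1}-f_t\|$ and the caps are infinite. Then $N_j\le3\cdot2^jP$. So MPA makes at most $J(18P+2)$ updates and adds at most $2^{1-J}T$ to the expected loss. Neither quantity depends on the domain.

**Theorem 1.** *Let $\kappa_i(x,x)\le1$ for all $i$ and $x$, and let $B\ge2$ divide $T$. Run MPA with the base learner (2), infinite caps and $J=\lceil\log_2B\rceil$. On every sequence it stores at most $B$ examples and makes at most*
$$
\lceil\log_2B\rceil\,\big(18D\sqrt B+2\big)
$$
*updates. Its expected regret against $\mathcal F_U$ is at most*
$$
\frac{DT}{\sqrt B}+\frac{2T}{B}.
$$

**Remark 1.** For one kernel and $B=T$, the regret is at most $U\sqrt T+2$. When $T\ge U^2$, no learner can guarantee less than $U\sqrt T$ for all such kernels, even with unlimited updates (Appendix E).

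**Remark 2.** With about $B$ support vectors, single-kernel SPA has a regret bound of order $UT/\sqrt B$ and makes about $B$ updates. For $U\ge1$, Theorem 1 keeps this budget and this order of regret with $O(U\sqrt B\log B)$ updates. With several kernels it competes with their best combination.

Our main result removes the logarithm and applies beyond kernels.

**Theorem 2.** *Let $\mathcal F$ be a nonempty, uniformly bounded class on any set $\mathcal X$, and let $1\le n\le T$.*

*(i) Let $\rho\ge\max\{\mathfrak R(n),\sqrt{n/24}\}$. There is a randomized learner that publishes $\{-1,+1\}$-valued classifiers, never makes more than $1500\rho$ updates, and has expected regret at most*
$$
250\,\frac{T\rho}{n}
$$
*on every fixed sequence. If $\mathfrak R(1)\ge1/2$, one may take $\rho=\mathfrak R(n)$.*

*(ii) Suppose $\mathcal F$ is $[-1,1]$-valued. If a learner makes at most $S$ updates in expectation on every sequence, its worst-case expected regret is at least*
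$$
\max\Big\{\mathfrak R(T),\ \lfloor T/n\rfloor\,\big(\mathfrak R(n)-2S\big)\Big\}.
$$
*In particular, $S\le\mathfrak R(n)/4$ forces regret at least $T\mathfrak R(n)/(4n)$.*

**Remark 1.** For a $[-1,1]$-valued class with $\mathfrak R(1)\ge1/2$, the two parts match. Up to universal factors in each coordinate, the optimal trade-off is the curve
$$
(\text{updates},\ \text{regret})=\Big(\mathfrak R(n),\ \frac{T\,\mathfrak R(n)}n\Big),\qquad 1\le n\le T.
$$
At $n=T$ both coordinates equal $\mathfrak R(T)$, the order of the unrestricted minimax regret.

**Remark 2.** Part (i) uses minimax duality to pass to a Bayesian problem, as in Abernethy et al. (2009) and Bubeck et al. (2015). It therefore supplies no efficient algorithm. In the Bayesian problem we run MPA on the posterior mean of the comparator. This martingale makes few large moves, so the costs of the levels form a geometric series. Part (ii) adapts the repeated-loss adversary for experts (Geulen et al., 2010; Altschuler and Talwar, 2018).

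**Corollary 1.** *With a budget of $S\ge1$ updates, imposed either surely or in expectation, the minimax expected regret is as follows.*

| Class | Conditions | Minimax regret |
|---|---|---|
| $\mathcal F_U$, worst single kernel with $\kappa(x,x)\le 1$ | $1\le U^2\le T$ | $\Theta\big(U\sqrt T+T\min\{1,U^2/S\}\big)$ |
| $\mathcal F_U$, any $m$ such kernels | $U\ge1$ | $O\big(D\sqrt T+D^2T/S\big)$ |
| $\{-1,+1\}$-valued, Littlestone dimension $d$ | $1\le d\le T$ | $\Theta\big(\sqrt{dT}+T\min\{1,d/S\}\big)$ |
| $[-1,1]$-valued, $\mathfrak R(n)=\Theta(n^\alpha)$ | $1/2\le\alpha<1$ | $\Theta\big(T^\alpha+TS^{1-1/\alpha}\big)$ |

*The constants are universal in the first three rows. In the last row they depend on $\alpha$ and on the constants in the growth assumption.*

MPA differs from single-kernel SPA in two ways. It publishes functions outside the kernel space, and it continues to learn on passive rounds. The next theorem shows that both differences are necessary.

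For the second, describe a learner by a memory state. The function $g_t$ depends only on $t$ and the state. The next state is drawn from a distribution that depends only on $t$, the state and $(x_t,y_t)$. A *write* is a round in which the state changes. The size of the state is unrestricted.

**Theorem 3.** *Let $U\ge3$, and let $S$ be an integer with $U^2\le S\le T/4$. Consider the linear kernel on the unit ball of $\ell_2$. A learner has worst-case expected regret at least $UT/(320\sqrt S)$ against $\mathcal F_U$ in either of the following cases.*

*(i) It publishes only members of the kernel space, of any norm, and makes at most $S$ updates in expectation.*

*(ii) It publishes arbitrary functions and makes at most $S$ writes in expectation.*

**Remark.** Single-kernel SPA belongs to both families, so the order $UT/\sqrt S$ is optimal for algorithms of its kind. For fixed $U\ge 3$, such algorithms need $\Omega(T)$ updates or writes to reach regret $O(\sqrt T)$. Unrestricted learners need $\Theta(\sqrt T)$ updates.

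## 4 Conclusions

For binary labels and oblivious adversaries, sequential Rademacher complexity determines the trade-off between updates and expected regret of every $[-1,1]$-valued class with $\mathfrak R(1)\ge1/2$. For kernel classifiers, the price of an update budget falls from $T/\sqrt S$ to $T/S$. An explicit algorithm attains the optimal regret with a number of updates within a logarithmic factor of the minimum.

Our upper bounds on updates hold surely, but the regret bounds hold only in expectation, and we claim no concentration. High-probability regret at these rates, and an efficient kernel algorithm without the logarithm, are left open.

## Supplementary Material

### Appendix A: Proof for Lemma 1

*Part (i).* The running counter $N_j+N_{j-1}$ is nondecreasing. While it is constant, so are the digit $d_j$ and the activity of level $j$. At most $(N_j+N_{j-1})/(2^j-1)+1$ of its values are congruent to $o_j$. Call the interval of rounds on which such a value is held an active period.

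The published function can change only when an active period of some level begins or ends. Since $1/(2^j-1)\le2^{1-j}$, the number of updates is at most
$$
2\sum_{j=1}^J\Big(\frac{N_j+N_{j-1}}{2^j-1}+1\Big)\le2J+6\sum_{j=1}^J2^{-j}N_j.
$$

*Part (ii).* The case $k=0$ is trivial, so let $k\ge1$ and fix $t$. The anchors and counters do not depend on the offsets. Hence the levels are active independently, with probabilities $1/(2^j-1)$. Digit $j$ is published with probability
$$
\frac1{2^j-1}\prod_{i=j+1}^J\frac{2(2^{i-1}-1)}{2^i-1}=\frac{2^{-j}}{1-2^{-J}}.
$$
Thus $\bar g=\mathbb E\,g_t$ satisfies
$$
\bar g=\sum_{j=1}^J2^{-j}d_j+2^{-J}\bar g.\tag{3}
$$

The number $[v]_r$ is the median of $-r,v,r$, so
$$
\big|[v]_r-[v']_{r'}\big|\le\max\{|v-v'|,|r-r'|\}.\tag{4}
$$
For $j\le k$ the cap is never reached, so $\|f_t-a_j\|\le2^{-j}/3$ after step 2. For $2\le j\le k$ this gives $\|a_j-a_{j-1}\|\le2^{-j}$. The two clipping radii also differ by $2^{-j}$. By (4), $|c_j-c_{j-1}|\le2^{-j}$ pointwise. The same holds for $j=1$, because $|c_1|\le1/2$.

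The outer clipping in $d_j$ therefore has no effect for $j\le k$, and $\sum_{j\le k}2^{-j}d_j=c_k$. Since $|d_j|\le 1$ and $|\bar g|\le1$, equation (3) gives $|\bar g-c_k|\le2^{-k}$. Applying (4) once more gives $|c_k-[f_t]_1|\le2^{-k}$. Adding these proves the first claim.

Finally $\mathbb E\,\ell_t(g_t)=1-y_t\bar g(x_t)$, so the second claim follows from (1). ∎

### Appendix B: Proof for Theorem 1

We use two standard facts from Kakade et al. (2012).

First, let $\|f\|_{2,p}=(\sum_i\|f^i\|^p)^{1/p}$. For conjugate exponents $p\le2\le q$, the function $\frac12\|f\|_{2,p}^2$ is $(1/q)$-strongly convex with respect to $\|\cdot\|_{2,p}$. Our choice of $q$ gives
$$
\|f\|_{2,p}\le\|f\|\le m^{1/q}\|f\|_{2,p}\le e\|f\|_{2,p}.
$$
Hence $\Omega$ is $1$-strongly convex with respect to $\|\cdot\|$, and $0\le\Omega\le D^2/2$ on $\mathcal F_U$. Both statements are immediate when $m=1$.

Second, for such a regularizer and any vectors $v_b$ of dual norm at most $1$, the iterates (2) satisfy $\|f^{(b+1)}-f^{(b)}\|\le\eta$ and
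$$
\sum_{b=1}^B\langle v_b,f^{(b)}-u\rangle\le\frac{\Omega(u)}\eta+\frac{\eta B}2\le D\sqrt B\qquad(u\in\mathcal F_U).\tag{5}
$$
Our vectors qualify, since their dual norm is $\max_i\|v_b^i\|\le1$.

Fix $u\in\mathcal F_U$, and let $t_b$ be the round selected in block $b$. It is independent of $f^{(b)}$, and $v_b$ is a subgradient of $\ell_{t_b}$ at $f^{(b)}$. Therefore
$$
\mathbb E\sum_t\big(\ell_t(f_t)-\ell_t(u)\big)=\frac TB\,\mathbb E\sum_b\big(\ell_{t_b}(f^{(b)})-\ell_{t_b}(u)\big)\le\frac{DT}{\sqrt B}.
$$

Now condition on the selected rounds and apply Lemma 1 with $k=J$. The additional expected loss is at most $2^{1-J}T\le2T/B$.

The base learner travels a distance at most $\eta B=D\sqrt B$. Each reset of level $j$ requires a further distance exceeding $2^{-j}/3$, so $N_j\le3\cdot2^jD\sqrt B$. Lemma 1(i) now gives the stated number of updates. Each component of each iterate is a multiple of a partial sum of the $v_b^i$, so all anchors are supported on the $B$ selected examples. ∎

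### Appendix C: Two Lemmas on Sequential Rademacher Complexity

The repetition argument in Lemma 2 and the symmetrization in Lemma 3 follow Ben-David et al. (2009) and Rakhlin et al. (2015). We include both proofs.

**Lemma 2.** *The function $\mathfrak R$ is nondecreasing and subadditive. For $r\le n$,*
$$
\mathfrak R(r)\le\sqrt{6r/n}\;\mathfrak R(n).
$$

*Proof.* Monotonicity follows by appending a level to a tree and applying Jensen's inequality. Subadditivity follows by splitting the sum in two and conditioning on the signs of the first part.

Let $k$ be the largest odd integer not exceeding $n/r$, so that $k\ge n/(3r)$. Given a tree of depth $r$, build one of depth $kr$ by repeating each node $k$ times. Branch according to the sign of the sum $W_i$ of the $k$ signs in block $i$.

The signs of the $W_i$ are independent and uniform, and they are independent of the magnitudes $|W_i|$. Khintchine's inequality gives $\mathbb E|W_i|\ge\sqrt{k/2}$. Condition on the signs and apply Jensen's inequality to the magnitudes. This yields
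$$
\mathfrak R(n)\ge\mathfrak R(kr)\ge\sqrt{k/2}\;\mathfrak R(r)\ge\sqrt{n/(6r)}\;\mathfrak R(r).\qquad∎
$$

**Lemma 3.** *Let $f_*$ be a random element of $\mathcal F$ on a finite probability space. Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_r$ be a filtration, and put $M_i=\mathbb E[f_*\mid\mathcal G_i]$. Then*
$$
\mathbb E\Big[\sum_{i=1}^r\|M_i-M_{i-1}\|_\infty\ \Big|\ \mathcal G_0\Big]\le2\mathfrak R(r).
$$

*Proof.* Condition on an atom of $\mathcal G_0$ and fix $\varepsilon>0$. Choose $\mathcal G_i$-measurable signed point masses $A_i=\pm\delta_{z_i}$ with
$$
\langle A_i,M_i-M_{i-1}\rangle\ge\|M_i-M_{i-1}\|_\infty-\varepsilon.
$$
Let $\mu_i=\mathbb E[A_i\mid\mathcal G_{i-1}]$. Then
$$
\mathbb E\langle A_i,M_i\rangle=\mathbb E\langle A_i,f_*\rangle,\qquad
\mathbb E\langle A_i,M_{i-1}\rangle=\mathbb E\langle\mu_i,M_{i-1}\rangle=\mathbb E\langle\mu_i,f_*\rangle.
$$
For finitely supported signed measures $\nu$, put $V_0(\nu)=\sup_{f\in\mathcal F}\langle\nu,f\rangle$. The identities above give
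$$
\mathbb E\sum_i\|M_i-M_{i-1}\|_\infty\le r\varepsilon+\mathbb E\,V_0\Big(\sum_i(A_i-\mu_i)\Big).\tag{6}
$$

Define recursively
$$
V_k(\nu)=\sup_{x}\tfrac12\big(V_{k-1}(\nu+2\delta_x)+V_{k-1}(\nu-2\delta_x)\big).
$$
Each $V_k$ is convex, and unrolling the recursion gives $V_r(0)=2\mathfrak R(r)$.

Let $A$ be a random signed point mass with mean $\mu$. Let $A'$ be an independent copy and $\epsilon$ an independent uniform sign. By Jensen's inequality, symmetry and convexity,
$$
\mathbb E\,V_{k-1}(\nu+A-\mu)\le\mathbb E\,V_{k-1}\big(\nu+\epsilon(A-A')\big)\le\mathbb E\,V_{k-1}(\nu+2\epsilon A)\le V_k(\nu).
$$
Apply this conditionally for $i=r,r-1,\dots,1$. The last term of (6) is then at most $V_r(0)$. Letting $\varepsilon\to0$ completes the proof. ∎

### Appendix D: Proof for Theorem 2

**Part (i).** If $\mathfrak R(1)\ge1/2$, Lemma 2 with $r=1$ gives $\mathfrak R(n)\ge\sqrt{n/24}$. This proves the last sentence of (i).

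If $n<60\rho$, publish one uniformly random constant sign throughout. The expected loss is $T\le60T\rho/n$, which suffices. Assume from now on that $n\ge60\rho$.

*Step 1: parameters.* Put $A=\rho^2/n\ge1/24$, and for $1\le j\le J$ set
$$
J=\Big\lfloor\log_2\frac n{30\rho}\Big\rfloor,\qquad n_j=\lceil864\cdot4^jA\rceil,\qquad K_j=2(J-j+1)\,n_j.
$$
Then $J\ge1$, $\;2^{-J}\le60\rho/n$ and $n_j\le900\cdot4^jA\le n$. Lemma 2 gives
$$
\mathfrak R(n_j)\le\sqrt{6n_jA}\le\frac{2^{-j}n_j}{12}.\tag{7}
$$
Since $\sum_{i\ge0}(i+1)2^{-i}=4$,
$$
\sum_{j=1}^J2^{-j}K_j\le1800A\sum_{j=1}^J(J-j+1)2^j\le7200A\,2^J\le240\rho.
$$
Also $2J\le2^J\le n/(30\rho)\le\rho$. By Lemma 1(i), MPA with these caps makes at most $1441\rho$ updates, whatever its base learner.

*Step 2: a base learner for a known prior.* Let $\pi$ be a finitely supported distribution on sequences. For each sequence in its support, choose $f_*\in\mathcal F$ whose total loss is within $T\rho/n$ of the infimum. Let $\mathcal G_t$ be generated by the first $t-1$ examples, and put $f_t=\mathbb E[f_*\mid\mathcal G_t]$ for $1\le t\le T+1$.

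The hinge loss is convex and $1$-Lipschitz, so
$$
\mathbb E[\ell_t(f_*)\mid\mathcal G_{t+1}]\ge\ell_t(f_{t+1})\ge\ell_t(f_t)-\|f_{t+1}-f_t\|_\infty.
$$
By Lemmas 3 and 2,
$$
\mathbb E\sum_t\big(\ell_t(f_t)-\ell_t(f_*)\big)\le2\mathfrak R(T)\le2\lceil T/n\rceil\rho\le\frac{4T\rho}n.\tag{8}
$$

*Step 3: the caps are rarely reached.* Run MPA on this base learner with the supremum norm, and fix a level $j$. Let $\tau_0=1$. Let $\tau_{i+1}$ be the first $t\in(\tau_i,T]$ with $\|f_t-f_{\tau_i}\|_\infty>2^{-j}/3$, or $T+1$ if there is none. These are stopping times, and $f_{\tau_i}=\mathbb E[f_*\mid\mathcal G_{\tau_i}]$.

If $\tau_{(r+1)n_j}\le T$, then by (7)
$$
\sum_{i=rn_j+1}^{(r+1)n_j}\|f_{\tau_i}-f_{\tau_{i-1}}\|_\infty>\frac{2^{-j}n_j}{3}\ge4\mathfrak R(n_j).
$$
By Lemma 3 and Markov's inequality, this has probability at most $1/2$ conditionally on $\mathcal G_{\tau_{rn_j}}$. Iterating over $r=0,\dots,2(J-j+1)-1$ gives
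$$
\Pr(N_j=K_j)\le4^{-(J-j+1)}.
$$

Let $k$ be the largest integer in $\{0,\dots,J\}$ such that no level $j\le k$ reaches its cap. It depends only on the data. If $k<J$, then level $k+1$ reaches its cap. Hence
$$
\mathbb E\,2^{1-k}\le2^{1-J}+\sum_{j=1}^J2^{2-j}\,4^{-(J-j+1)}\le4\cdot2^{-J}\le\frac{240\rho}n.
$$
Apply Lemma 1(ii) to each sequence, and use (8) and the choice of $f_*$. The regret averaged over $\pi$ is at most $R:=245\,T\rho/n$.

*Step 4: removing the prior.* Let $\mathcal A$ be the set of deterministic strategies that publish $\{-1,+1\}$-valued functions and make at most $1500\rho$ updates on every sequence.

Threshold the learner above at a single uniform $\xi$, as in Section 2.1. Let it stop updating once the history has probability zero under $\pi$. For fixed offsets and $\xi$, it then belongs to $\mathcal A$. So for every finitely supported $\pi$, some member of $\mathcal A$ has $\pi$-average regret at most $R$.

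Fix a finite set $\Sigma$ of sequences. The members of $\mathcal A$ induce only finitely many prediction patterns on $\Sigma$. By the minimax theorem for finite games, some mixture of them has expected regret at most $R$ on every sequence in $\Sigma$.

Finally, a strategy specifies one sign for each pair consisting of a history and a point. Exceeding the update budget is witnessed by finitely many of these signs. Thus $\mathcal A$ is a closed, hence compact, subset of a product of two-point spaces.

The Radon probability measures on $\mathcal A$ form a weak-* compact set. The regret on a fixed sequence depends on only $T$ coordinates, so the measures with expected regret at most $R$ on that sequence form a closed subset. We have shown that these subsets have the finite intersection property. Any measure in their intersection is the required learner.

**Part (ii).** Fix a tree $\mathbf x$ of depth $n$, draw uniform signs $\epsilon_1,\dots,\epsilon_n$, and put $k=\lfloor T/n\rfloor$. In block $i$, present the point $z_i=\mathbf x_i(\epsilon_1,\dots,\epsilon_{i-1})$ exactly $k$ times, always with label $\epsilon_i$.

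Let $g$ be the function published at the first round of block $i$, and put $\lambda_i=1-\epsilon_i[g(z_i)]_1\in[0,2]$. The sign $\epsilon_i$ is independent of $g$ and $z_i$, so $\mathbb E\lambda_i=1$. If there is no later update in the block, the learner loses at least $k\lambda_i$ there, by (1). Otherwise it loses at least $0\ge k(\lambda_i-2)$. Its expected loss on all the blocks is therefore at least $k(n-2S)$.

Since $\mathcal F$ is $[-1,1]$-valued, the best comparator on these blocks has expected loss
$$
k\Big(n-\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(z_i)\Big).
$$
Fill any remaining rounds with a fixed point and independent uniform labels. On each of them the learner's expected loss is at least $1$. A comparator chosen from the blocks alone has expected loss exactly $1$.

Taking the supremum over trees gives worst-case regret at least $k(\mathfrak R(n)-2S)$. When $n=T$, the blocks have no later rounds, so the term $2S$ is absent and the bound is $\mathfrak R(T)$. The last assertion follows from $k\ge T/(2n)$. ∎

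### Appendix E: Proof for Corollary 1

We first record the complexities.

- **Kernels, upper bound.** Apply (5) with $B=n$ and $v_b=-\epsilon_b(\kappa_i(\mathbf x_b,\cdot))_{i\le m}$. Since $\mathbb E\langle v_b,f^{(b)}\rangle=0$, the class $\mathcal F_U$ has $\mathfrak R(n)\le D\sqrt n$.
- **Kernels, lower bound.** Take $\kappa(x,x')=\mathbf 1\{x=x'\}$ on an infinite set, and keep only the $[-1,1]$-valued members of $\mathcal F_U$. Shrinking the class can only reduce regret. For $n\ge U^2$, this subclass realizes every pattern $\pm U/\sqrt n$ on $n$ distinct points, so $\mathfrak R(n)\ge U\sqrt n$. Theorem 2(ii) then also gives the lower bound $U\sqrt T$ quoted after Theorem 1.
- **Littlestone classes.** There are universal $c,C>0$ such that $\mathfrak R(n)\le C\sqrt{dn}$ for all $n$ (Alon et al., 2021), and $\mathfrak R(n)\ge c\sqrt{dn}$ for $n\ge d$ (Ben-David et al., 2009).

Every row thus has an upper estimate $\mathfrak R(n)\le Can^\alpha$, with $a,C\ge1$ and $1/2\le\alpha<1$. Rows 1, 3 and 4 also have a lower estimate $can^\alpha$ for $n\ge n_0:=a^{1/(1-\alpha)}$, and there $n_0\le T$. Put $n_S=(S/a)^{1/\alpha}$. The rate to be proved is
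$$
aT^\alpha+T\min\{1,\ a\,n_S^{\alpha-1}\}.
$$

For the upper bound, regret at most $T$ is always achievable without updates. Let
$$
n=\min\big\{T,\ \lfloor(1500C)^{-1/\alpha}n_S\rfloor\big\}.
$$
If $n=0$, then $n_S=O(1)$ and the bound $T$ suffices. Otherwise apply Theorem 2(i) with $\rho=Can^\alpha$. This uses at most $S$ updates and gives regret $O(Tan^{\alpha-1})$.

For the lower bound, Theorem 2(ii) always gives $caT^\alpha$. Let
$$
n=\big\lceil\max\{n_0,\ (4/c)^{1/\alpha}n_S\}\big\rceil.
$$
If $n\le T$, then $S\le\mathfrak R(n)/4$, and the regret is at least $cTan^{\alpha-1}/4$. This gives the second term. If $n>T$, then $n_S=\Omega(T)$ and the first term dominates. ∎

### Appendix F: Proof for Theorem 3

Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$.

**Part (i).** Put $n=4S$, $\;k=\lfloor T/n\rfloor$ and $\sigma=U/(4\sqrt n)\le1/8$. Draw uniform signs $\epsilon_1,\dots,\epsilon_n$. In each of the $k$ rounds of block $b$, draw an example independently as follows:
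$$
\big(\tfrac12e_0,+1\big)\ \text{with probability }\tfrac12,\qquad
\big(\tfrac12e_0,-1\big)\ \text{with probability }\tfrac3{10},
$$
$$
\big(\tfrac{1-\sigma}2e_0+\tfrac{\epsilon_b}2e_b,\ +1\big)\ \text{with probability }\tfrac15.
$$
Use $x=0$ on any remaining rounds, where every linear function has loss $1$.

The comparator $u=2e_0+2\sigma\sum_b\epsilon_be_b$ has $\|u\|^2=4+U^2/4\le U^2$. Its expected loss is $3/5$ in each round of each block.

Consider any linear function $w$, and put $a=w_0/2$. The first two types of example contribute
$$
\tfrac12\max\{0,1-a\}+\tfrac3{10}\max\{0,1+a\}\ge\tfrac35
$$
to its expected loss. If $\epsilon_bw_b\le0$, the third type adds at least $\frac15\max\{0,1-(1-\sigma)a\}$. The resulting convex function of $a$ has negative left derivative and positive right derivative at $a=1$. Its minimum is therefore $3/5+\sigma/5$.

The function published at the start of block $b$ is independent of $\epsilon_b$, so it satisfies $\epsilon_bw_b\le0$ with probability at least $1/2$. In every round of that block, the inequality then holds with probability at least $1/2-\Pr(\text{an update in block }b)$. Summing over blocks, the expected regret is at least
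$$
\frac\sigma5\,k\Big(\frac n2-S\Big)\ge\frac{\sigma T}{40}=\frac{UT}{320\sqrt S}.
$$

**Part (ii).** We use Assouad's method. Put $d=\lfloor U^2\rfloor$ and $\delta=\frac18\sqrt{d/S}\le\frac18$. For $\theta\in\{-1,+1\}^d$, draw independent examples with $x_t$ uniform on $e_1,\dots,e_d$ and $\mathbb E[y_t\mid x_t=e_i]=\delta\theta_i$. The comparator $\sum_i\theta_ie_i$ has norm at most $U$ and expected loss $1-\delta$ per round.

Let $P_\theta$ be the joint law of the instances and the memory states. Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ reversed.

Condition on the current state and on $x_t=e_i$. Let $Q_\pm$ be the laws of the next state given the label $\pm1$, and let $w_\pm$ be the corresponding probabilities of a write. Put $M=(Q_++Q_-)/2$ and $\Delta=(Q_+-Q_-)/2$. Under $\theta$ and $\theta^{(i)}$, the next state has laws $M+\delta\theta_i\Delta$ and $M-\delta\theta_i\Delta$.

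Relative entropy is at most the $\chi^2$ divergence, and $|\Delta|\le M$. So the relative entropy between these two laws is at most
$$
8\delta^2\int\frac{\Delta^2}M\le8\delta^2\int|\Delta|=8\delta^2\,\mathrm{TV}(Q_+,Q_-)\le8\delta^2(w_++w_-).
$$
The last step holds because $Q_\pm$ is within total variation $w_\pm$ of the point mass at the current state.

Each label has probability at least $1/4$, so this bound is at most $32\delta^2$ times the conditional probability of a write. Rounds with $x_t\ne e_i$ contribute nothing. The chain rule gives
$$
\sum_{i=1}^d\mathrm{KL}(P_\theta\,\|\,P_{\theta^{(i)}})\le32\delta^2S.
$$
By Pinsker's inequality and Cauchy–Schwarz,
$$
\frac1d\sum_{i=1}^d\mathrm{TV}(P_\theta,P_{\theta^{(i)}})\le4\delta\sqrt{S/d}=\frac12.
$$

Now let $\theta$ be uniform. Pairing $\theta$ with $\theta^{(i)}$ shows that
$$
\mathbb E\big[\theta_i\,[g_t(e_i)]_1\big]\le\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta^{(i)}}).
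$$
By (1), the learner's expected loss in each round is at least $1-\delta/2$. Its expected regret is therefore at least
$$
\frac{\delta T}2=\frac T{16}\sqrt{\frac dS}\ge\frac{UT}{320\sqrt S}.\qquad∎
$$
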